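# On the Worst-Agent Transient of Compressed Push-Sum over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far one agent's estimate can stray under the compressed push-sum consensus method of Toghani and Uribe on static directed graphs. For compression ratio $\omega$, the method converges whenever its effective stepsize is below a threshold of order $\omega$. We show that this stable range contains two different regimes. Below a small absolute constant times $\omega$, a maximum principle holds: in root mean square, each estimate is at most a constant times the largest input times the skewness of the Perron vector. This bound does not involve the network size or the spectral gap, and the skewness factor is necessary. Near the threshold, the bound fails. For every $\mu<1/2$ and $\omega\le1/2$, we construct an adversarial compression operator on $\mathbb R^6$ for which the method converges on the directed Ring of $n$ agents, but only after some estimate has reached order $n^\mu$ times the largest input. On doubly stochastic networks, no stepsize in the stable range allows an exponent above $1/2$.

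## I. Introduction

We consider $n$ agents on a directed network. Agent $i$ holds $x_i(0)\in\mathbb R^d$ and maintains an estimate $z_i(t)$ of $\bar x=\frac1n\sum_jx_j(0)$. We measure the transient of a consensus method by its *overshoot*

$$\Lambda:=\sup_{t\ge0}\frac{\max_i\big(\mathbb E\|z_i(t)\|^2\big)^{1/2}}{\max_j\|x_j(0)\|}.\tag{1}$$

Under exact push-sum [2], every estimate is a convex combination of the inputs, so $\Lambda=1$. This maximum principle matters whenever agents use their estimates before convergence, for example to evaluate gradients.

Compressed consensus based on transmitted differences was studied in [3], [4] for undirected networks and in [5] for directed ones. Song et al. [6] treat the related optimization problem. Toghani and Uribe [1] added a consensus stepsize $\gamma$ to push-sum and obtained linear convergence for every compression ratio. With network constants recalled in Section II, their Theorem 1 states, for a choice $\gamma=O(\omega\delta)$,

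$$\mathbb E\|Z(t)-\mathbf 1\bar x^\top\|_F\le\frac{4nC(1+\beta C)}{\kappa\delta}\,\|X(0)\|_F\,\rho^t,\qquad\rho<1.\tag{2}$$

They conjecture that the stepsize and the rate can be improved along the lines of [4], where $\gamma=\Theta(\omega)$.

These guarantees for relative compression errors sum over the agents. Even with a constant prefactor, such a guarantee gives only $\Lambda=O(\sqrt n)$. Agent-wise bounds are known for absolute rounding errors [7], but they depend on the network. *We ask how far the prefactor in (2) can be reduced for an individual agent, and whether the answer depends on the stepsize.*

Let $h$ be the effective stepsize and $h^\star$ the stability threshold, both defined in Section II. Our contributions are as follows.

- **A maximum principle.** If $h\le\varepsilon_0\omega$, with $\varepsilon_0$ an absolute constant, then $\Lambda=O(\chi)$ for every network and every admissible compression operator. Here $\chi$ is the skewness of the Perron vector. The agent-wise error decays geometrically with the same prefactor, and the factor $\chi$ is necessary.
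- **Its breakdown inside the stable range.** Let $\mu<1/2$, $\omega\le1/2$ and $d\ge6$. For every $h<h^\star$ close enough to $h^\star$, one deterministic operator gives $\Lambda=\Omega(n^\mu)$ on the directed Ring. This nearly matches the bound $\Lambda\le\sqrt{2n}$, which holds on doubly stochastic networks throughout the stable range.

To our knowledge, both results are new. Three of the underlying ideas are classical. We lift a Markov operator to its path space, as Rota did [9]. We compare with an unperturbed evolution at shrinking scales, as in Campanato's regularity method [10]. Our example follows the tradition of the singular solutions of De Giorgi [11] and Mooney [12] for elliptic and parabolic systems. No theorem from these works is used.

Section II gives the setup and summarizes the results. Section III proves the upper bounds, Section IV constructs the examples, and Section V concludes.

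**Notation:** The rows of $X$ are $x_i^\top$. For a random vector we write $|x|=(\mathbb E\|x\|^2)^{1/2}$, and we set $|X|_\infty=\max_i|x_i|$. In Section III, $K$ and the constants hidden in $\lesssim$ are absolute and may change from line to line.

## II. Problem Setup, Algorithm, & Results

**⋄ Communication Network:** Let $n\ge2$. The matrix $W$ is column stochastic and irreducible, with positive diagonal. Its Perron vector satisfies $W\phi=\phi$ and $\mathbf 1^\top\phi=1$. Following [8], its *skewness* is $\chi=\phi_{\max}/\phi_{\min}$, which equals one for doubly stochastic $W$. The constants in (2) satisfy

$$\|W^t-\phi\mathbf 1^\top\|\le C(1-\delta)^t,\qquad[W^t\mathbf 1]_i\ge\kappa,\qquad\beta=\|W-I\|.$$

The *directed Ring* has $[Wx]_j=(x_j+x_{j+1})/2$ for $j\in\mathbb Z_n$.

**⋄ Compression Operator:** Fix $\omega\in(0,1)$ and put $q=\sqrt{1-\omega}$. As in [1], an operator is *admissible* if

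$$\mathbb E\|Q(x)-x\|^2\le q^2\|x\|^2\qquad\text{for all }x\in\mathbb R^d,\tag{3}$$

with fresh randomness at each use.

**⋄ Algorithm:** We use the matrix form analyzed in [1]. For $\gamma\in(0,1]$, start from $\hat X(0)=0$ and $y(0)=\mathbf 1$, and iterate

$$\begin{aligned}\hat X(t+1)&=\hat X(t)+Q\big(X(t)-\hat X(t)\big),\\X(t+1)&=X(t)+\gamma(W-I)\hat X(t+1),\\y(t+1)&=Wy(t),\end{aligned}\tag{4}$$

where $Q$ acts on each row. The estimates are $z_i(t)=x_i(t)/y_i(t)$. Define

$$B=(1-\gamma)I+\gamma W,\qquad h=\gamma\big(1-\min_iW_{ii}\big),\qquad h^\star=\frac{1-q}{1+q}=\frac{\omega}{(1+q)^2}.$$

On the Ring, $h=\gamma/2$ and $z_i=x_i$.

**⋄ Highlights of the Results:** Table I summarizes the bounds. Upper bounds hold for every admissible operator. Lower bounds hold for some admissible operator.

**Table I.** Worst-case overshoot of (4).

| Stepsize | Networks | Overshoot | Result |
|---|---|---|---|
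| $h\le\varepsilon_0\omega$ | all | $O(\chi)$ | Theorem 1 |
| $\gamma\le1/2$ | two agents | $\ge\chi/4$ | Proposition 2 |
| $h<h^\star$ | doubly stochastic | $\le\sqrt{2n}$ | Proposition 1 |
| $(1-\theta_\mu)h^\star\le h<h^\star$ | Ring, with $\omega\le1/2$ and $d\ge6$ | $\Omega(n^\mu)$, for given $\mu<1/2$ | Theorem 2 |
| $h>h^\star$ | Ring, $n$ even | $\infty$ | Proposition 2 |

## III. Convergence Analysis

We first normalize the iterates. With $\Phi=\operatorname{diag}(\phi)$, set

$$U(t)=(n\Phi)^{-1}X(t),\qquad E(t)=(n\Phi)^{-1}\big(X(t)-\hat X(t+1)\big).$$

Put $a_0=\min_iW_{ii}$ and define $P$ by $\Phi^{-1}W\Phi=a_0I+(1-a_0)P$. Then $P$ is row stochastic and irreducible, and $\phi^\top P=\phi^\top$. Equations (3) and (4) give

$$\begin{aligned}U(t+1)&=U(t)+h(P-I)\big(U(t)-E(t)\big),\\|e_i(t+1)|&\le q\,|e_i(t)+u_i(t+1)-u_i(t)|.\end{aligned}\tag{5}$$

Moreover, $|e_i(0)|\le q|u_i(0)|$, and $\sum_i\phi_iu_i(t)=\bar x$ at all times.

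The following proposition locates the stable range. It is a directed counterpart of the energy estimate in [4, Theorem 1].

**Proposition 1.** *If $h<h^\star$, then $z_i(t)\to\bar x$ in mean square for all $i$. If $W$ is also doubly stochastic, then $\Lambda\le\sqrt{2n}$.*

*Proof.* Use the norm $\|U\|_\phi^2=\sum_i\phi_i|u_i|^2$, in which $P$ is a contraction by Jensen's inequality. For $G=(P-I)(U-E)$, this gives $2\langle U-E,G\rangle_\phi\le-\|G\|_\phi^2$. Hence $\mathcal V=\|U\|_\phi^2+\|E\|_\phi^2/q$ satisfies

$$\mathcal V(t+1)-\mathcal V(t)\le-\frac\omega q\|E\|_\phi^2+2h(1+q)\langle E,G\rangle_\phi-h\big(1-h(1+q)\big)\|G\|_\phi^2.$$

This quadratic form is negative definite exactly when $h(1+q)^2<\omega$. Therefore $E$ and $G$ tend to zero, and so does $(P-I)U$. Irreducibility and conservation of the mean imply $u_i\to\bar x$. Also $y\to n\phi$, so $z_i\to\bar x$. In the doubly stochastic case,

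$$|Z(t)|_\infty^2\le n\mathcal V(0)\le n(1+q)|X(0)|_\infty^2.\qquad∎$$

To control one agent, we reduce every network to the infinite directed line, with states in a Hilbert space $\mathcal H$ whose norm we also write as $|\cdot|$. For a sequence $a=(a_j)_{j\in\mathbb Z}$, let $[Da]_j=a_{j+1}-a_j$ and $\mathcal B=I+hD$. Write $\varepsilon=h/\omega$.

**Lemma 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let bounded sequences $\xi(t),\eta(t)$ in $\mathcal H$ satisfy*

$$\begin{aligned}\xi(t+1)&=\xi(t)+hD\big(\xi(t)-\eta(t)\big),\\|\eta_j(t+1)|&\le q\,|\eta_j(t)+\xi_j(t+1)-\xi_j(t)|.\end{aligned}\tag{6}$$

*If $|\xi_j(0)|\le1$ and $|\eta_j(0)|\le1$ for all $j$, then for every $T\ge0$,*

$$\big|\xi_0(T)-[\mathcal B^T\xi(0)]_0\big|\lesssim\sqrt\varepsilon.$$

*Proof.* We may assume $h\le1/4$. For $\ell\ge1$, define

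$$f_\ell(p)=\ell^{-1}\operatorname{sech}(p/\ell),\qquad\|a\|_{\ell,t}^2=\sum_jf_\ell\big(j-h(T-t)\big)|a_j|^2.$$

We have $|f_\ell'|\le f_\ell/\ell$ and $|f_\ell''|\le f_\ell/\ell^2$. In particular, a shift of the argument by $v$ changes the weight by a factor of at most $e^{|v|/\ell}$.

*Step 1: a local energy estimate.* Fix $\ell$ and omit it from the norm. We claim that $a^+=\mathcal Ba-hD\eta$ satisfies

$$\|a^+\|_{t+1}^2\le\Big(1+\frac{Kh}{\ell^2}\Big)\|a\|_t^2-\frac h4\|Da\|_t^2+Kh\|\eta\|_t^2.\tag{7}$$

Indeed,

$$|[\mathcal Ba]_j|^2=(1-h)|a_j|^2+h|a_{j+1}|^2-h(1-h)|[Da]_j|^2.$$

By Taylor's theorem, whose first-order terms cancel here,

$$(1-h)f_\ell(p+h)+hf_\ell(p+h-1)\le(1+2h/\ell^2)f_\ell(p).$$

Consequently,

$$\|\mathcal Ba\|_{t+1}^2\le(1+2h/\ell^2)\|a\|_t^2-\tfrac h2\|Da\|_t^2.$$

If $w_j$ denotes the weight at time $t+1$, summation by parts gives

$$\sum_jw_j\langle a_j,[D\eta]_j\rangle=-\sum_j\big\langle w_{j+1}[Da]_j+(w_{j+1}-w_j)a_j,\ \eta_{j+1}\big\rangle.$$

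The cross term in $\|a^+\|_{t+1}^2$ is therefore at most $Kh(\|Da\|_t+\|a\|_t/\ell)\|\eta\|_t$. The remaining term is $h^2\|D\eta\|_{t+1}^2\le Kh\|\eta\|_t^2$. Young's inequality now proves (7).

The second line of (6) implies

$$|\eta_j(t+1)|^2\le(1-\omega/2)|\eta_j(t)|^2+2h\varepsilon\,\big|[D(\xi(t)-\eta(t))]_j\big|^2.$$

For small $\varepsilon_0$, it follows that

$$\|\eta(t+1)\|_{t+1}^2\le(1-\omega/4)\|\eta(t)\|_t^2+Kh\varepsilon\|D\xi(t)\|_t^2.\tag{8}$$

Adding (7) and (8), and decreasing $\varepsilon_0$ if needed, we find that $\mathcal V(t)=\|\xi(t)\|_t^2+\|\eta(t)\|_t^2$ satisfies

$$\mathcal V(t+1)+\frac h8\|D\xi(t)\|_t^2+\frac\omega8\|\eta(t)\|_t^2\le\Big(1+\frac{Kh}{\ell^2}\Big)\mathcal V(t).$$

Take $s\le s'$ with $h(s'-s)\le\ell^2$, and define

$$\mathcal E^2=\inf_{c\in\mathcal H}\|\xi(s)-c\|_s^2+\|\eta(s)\|_s^2.$$

System (6) is unchanged when a constant is subtracted from $\xi$. Summing the inequality for $\mathcal V$ therefore gives

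$$\sum_{s\le t<s'}\big(h\|D\xi(t)\|_t^2+\omega\|\eta(t)\|_t^2\big)\lesssim\mathcal E^2.$$

Now apply (7) to $\Delta(t)=\xi(t)-\mathcal B^{t-s}\xi(s)$, which vanishes at time $s$, and iterate (8). We obtain

$$\|\Delta(s')\|_{s'}^2\lesssim\varepsilon\mathcal E^2,\qquad\|\eta(s')\|_{s'}^2\lesssim\big(\varepsilon+e^{-\omega(s'-s)/4}\big)\mathcal E^2.\tag{9}$$

*Step 2: smoothing.* If $\ell^2/2\le hm\le\ell^2$ and $r\in\{0,1\}$, then

$$\big|[D^r\mathcal B^ma]_j\big|\lesssim\ell^{-r}e^{|j-h(T-t-m)|/(2\ell)}\,\|a\|_{\ell,t}.\tag{10}$$

To see this, write $[D^r\mathcal B^ma]_j=\sum_kc_ka_{j+k}$, where $\sum_kc_kz^k=(z-1)^r(1-h+hz)^m$. By Cauchy–Schwarz, it suffices to prove

$$\sum_kc_k^2e^{v(k-hm)}\lesssim\ell^{-1-2r}\qquad\text{for }v=\pm1/\ell.$$

On the circle $z=e^{v/2+\mathrm i\vartheta}$, we have

$$|1-h+hz|^2=1+h(e^v-1)-h(1-h)|z-1|^2.$$

Since $e^v-1-v\le v^2$, Parseval's identity bounds the sum by

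$$\frac e{2\pi}\int_{-\pi}^{\pi}|z-1|^{2r}e^{-\ell^2|z-1|^2/4}\,d\vartheta\lesssim\ell^{-1-2r}.$$

The last step uses $|z-1|\gtrsim|\vartheta|$.

*Step 3: shrinking scales.* Let $\theta\le1/8$ be a constant to be chosen. Put $m_0=T$, and set $m_{k+1}=\lceil\theta m_k\rceil$ as long as $hm_k\ge1/\theta$. Let $N$ be the first index with $hm_N<1/\theta$. Define

$$t_k=T-m_k,\qquad\ell_k=\max\{1,\sqrt{hm_k}\},$$

and let $\mathcal E_k$ be the quantity $\mathcal E$ at time $t_k$ and scale $\ell_k$. The hypothesis gives $\mathcal E_0\lesssim1$.

Fix $k<N$, and write $\ell=\ell_k$, $\ell'=\ell_{k+1}$ and $m=m_k-m_{k+1}$. Then

$$\sqrt\theta\le\ell'/\ell\le\sqrt{2\theta},\qquad\ell^2/2\le hm\le\ell^2,\qquad f_{\ell'}\le\theta^{-1/2}f_\ell.$$

Also $\omega m\ge1/\varepsilon$, so $e^{-\omega m/4}\lesssim\varepsilon$. Decompose $\xi(t_{k+1})=a+\Delta$ with $a=\mathcal B^m\xi(t_k)$. By (9),

$$\|\Delta\|_{\ell',t_{k+1}}+\|\eta(t_{k+1})\|_{\ell',t_{k+1}}\lesssim\theta^{-1/4}\sqrt\varepsilon\,\mathcal E_k.\tag{11}$$

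Put $p_j=j-hm_{k+1}$ and $j_0=\lfloor hm_{k+1}\rfloor$. Apply (10) with $r=1$ to $\xi(t_k)-c$, and sum the differences between $j_0$ and $j$. This gives

$$|a_j-a_{j_0}|\lesssim\ell^{-1}(1+|p_j|)\,e^{|p_j|/(2\ell)}\,\mathcal E_k.$$

Since $1\le\ell'\le\ell/2$, we get $\|a-a_{j_0}\|_{\ell',t_{k+1}}\lesssim(\ell'/\ell)\mathcal E_k$. Together with (11), this yields

$$\mathcal E_{k+1}\le K\big(\theta^{1/2}+\theta^{-1/4}\varepsilon^{1/2}\big)\mathcal E_k.$$

Choose first $\theta$ and then $\varepsilon_0$ so that the factor is at most $1/2$. Thus $\mathcal E_k\lesssim2^{-k}$.

Finally, let $\mathcal M(t)=[\mathcal B^{T-t}\xi(t)]_0$. For $k<N$, estimate (10) with $r=0$ and estimate (11) give

$$|\mathcal M(t_{k+1})-\mathcal M(t_k)|=\big|[\mathcal B^{m_{k+1}}\Delta]_0\big|\lesssim\sqrt\varepsilon\,\mathcal E_k.$$

On the last interval we have $\ell_N\le\theta^{-1/2}$, so (9) gives $|\mathcal M(T)-\mathcal M(t_N)|\lesssim\sqrt\varepsilon\,\mathcal E_N$. Summing these increments proves the lemma. ∎

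**Theorem 1 (Maximum Principle).** *There are absolute constants $\varepsilon_0,K_1>0$ such that the following holds whenever $h\le\varepsilon_0\omega$. For every $W$ as in Section II, every admissible $Q$, and every $t\ge0$,*

$$\max_i\frac{\big|x_i(t)-[B^tX(0)]_i\big|}{\phi_i}\le K_1\sqrt{h/\omega}\ \max_j\frac{\|x_j(0)\|}{\phi_j}.$$

*In particular, $\Lambda\le\big(1+K_1\sqrt{h/\omega}\big)\chi$.*

*Proof.* Let $\tilde B=\Phi^{-1}B\Phi=(1-h)I+hP$. We prove that for all $s,T\ge0$ and $c\in\mathbb R^d$,

$$|U(s+T)-\tilde B^TU(s)|_\infty\le K_1\sqrt\varepsilon\,\max\big\{|U(s)-\mathbf 1c^\top|_\infty,\ |E(s)|_\infty\big\}.\tag{12}$$

Here $\tilde B^T$ is the $T$-th power. System (5) is invariant under time shifts, subtraction of constants, and scaling. We may therefore take $s=0$ and $c=0$, and assume that the maximum is at most one.

Fix an agent $i$. Let $i_0=i,i_1,i_2,\dots$ be a Markov chain with transition matrix $P$, independent of the algorithm. Let $\mathcal H$ be the space of square-integrable random vectors on the joint probability space. For $j\ge0$, set

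$$\xi_j(0)=u_{i_j}(0),\qquad\eta_j(t)=e_{i_j}(t).$$

Set both to zero for $j<0$, and define $\xi(t)$ by the first line of (6).

Let $\mathcal F_j$ be generated by $i_0,\dots,i_j$ and all the randomness of the algorithm. Induction on $t$, using the Markov property and (5), gives

$$\mathbb E[\xi_j(t)\mid\mathcal F_j]=u_{i_j}(t)\qquad(j\ge0).$$

Averaging the squared second line of (5) over the law of $i_j$, we obtain

$$|\eta_j(t+1)|\le q\,\big|\mathbb E[\eta_j(t)+\xi_j(t+1)-\xi_j(t)\mid\mathcal F_j]\big|.$$

Conditional expectation is a contraction, so (6) holds and Lemma 1 applies. The conditional expectation of $\xi_0(T)-[\mathcal B^T\xi(0)]_0$ given $\mathcal F_0$ is $u_i(T)-[\tilde B^TU(0)]_i$. This proves (12).

The first claim is (12) with $s=0$ and $c=0$. The second follows because $\tilde B$ is row stochastic and $y(t)=W^t\mathbf 1\ge\phi/\phi_{\max}$. ∎

For doubly stochastic $W$, Theorem 1 keeps each agent within $K_1\sqrt{h/\omega}\,|X(0)|_\infty$ of the convex hull of the inputs, in root mean square. The next result gives an agent-wise replacement for (2).

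**Corollary 1.** *Let $h\le\varepsilon_0\omega$, after decreasing $\varepsilon_0$ if necessary. Let $t_{\rm mix}$ be a positive integer such that, for both $A=B$ and $A=W$,*

$$\sum_j\big|[A^{t_{\rm mix}}]_{ij}-\phi_i\big|\,\phi_j\le\phi_i/4\qquad\text{for all }i.$$

*Then $\max_i|z_i(t)-\bar x|\lesssim\chi\,2^{-t/t_{\rm mix}}\,|X(0)|_\infty$.*

*Proof.* Put $R(s)=\max\{|U(s)-\mathbf 1\bar x^\top|_\infty,|E(s)|_\infty\}$. The mixing condition says that $\Phi^{-1}A^{t_{\rm mix}}\Phi$ contracts arrays of zero $\phi$-mean by a factor $1/4$ in $|\cdot|_\infty$. For small $\varepsilon_0$, (12) thus bounds $|U(s+T)-\mathbf 1\bar x^\top|_\infty$ by $2R(s)$ for all $T$, and by $R(s)/2$ for $T=t_{\rm mix}$.

By (5), for $t\ge s$,

$$|E(t+1)|_\infty\le(1-\omega/4)|E(t)|_\infty+4hR(s).$$

Hence $|E(s+T)|_\infty\le(e^{-\omega T/4}+16\varepsilon)R(s)$. For an agent with $\phi_i\le1/2$, we have

$$1-ht_{\rm mix}\le[B^{t_{\rm mix}}]_{ii}\le3/4,$$

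so $\omega t_{\rm mix}\ge1/(4\varepsilon)$. It follows that $R(s+t_{\rm mix})\le R(s)/2$, and therefore

$$R(t)\lesssim2^{-t/t_{\rm mix}}\,|X(0)|_\infty/(n\phi_{\min}).$$

The condition for $A=W$ gives $|y_i(t)/(n\phi_i)-1|\lesssim2^{-t/t_{\rm mix}}/(n\phi_{\min})$. The claim now follows from $n\phi_i/y_i\le n\phi_{\max}$ and the identity

$$z_i-\bar x=\frac{n\phi_i}{y_i}\Big[u_i-\bar x-\Big(\frac{y_i}{n\phi_i}-1\Big)\bar x\Big].\qquad∎$$

By [1, Proposition 1], $\|B^t-\phi\mathbf 1^\top\|\le C(1-\gamma\delta)^t$. Since $\phi_i\ge\kappa/n$, one may take $t_{\rm mix}=\lceil\log(4Cn/\kappa)/(\gamma\delta)\rceil$.

## IV. Worst-Case Examples

### A. The Directed Ring

We now show that Theorem 1 does not extend to the whole stable range. Slowly varying trajectories on the Ring behave like solutions of a one-dimensional parabolic system whose coefficients are chosen by the compression operator. As $h\uparrow h^\star$, the admissible coefficients approach degeneracy. The next lemma supplies a solution that concentrates.

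**Lemma 2.** *For each $\mu\in(0,1/2)$, there is a smooth map $H:\mathbb R\times(0,\infty)\to\mathbb R^4$ with the following properties. With $r=(p^2+\tau)^{1/2}$, the first coordinate of $H(p,\tau)$ is $r^{1-\mu}$. Moreover, for some constants $K_{ab}$ and $c>0$,*

$$\|\partial_p^a\partial_\tau^bH\|\le K_{ab}\,r^{1-\mu-a-2b},\qquad-\langle H_\tau,H_{pp}\rangle\ge c\,r^{-2-2\mu}.\tag{13}$$

*Proof.* Put $\sigma=(1-\mu)/2>1/4$ and $\nu=p/\sqrt\tau$. Identify $\mathbb C$ with $\mathbb R^2$. A component of the form $\tau^{\sigma+\mathrm i\Omega}w(\nu)$ contributes $\tau^{-1-\mu}\mathcal P_\Omega[w](\nu)$ to $-\langle H_\tau,H_{pp}\rangle$, where

$$\mathcal P_\Omega[w]=\operatorname{Re}\big[(\tfrac12\nu w'-\sigma w)\overline{w''}\big]+\Omega\,\big(\operatorname{Im}(w\overline{w'})\big)'.$$

We use two real components with $\Omega=0$ and one complex component.

*The first component controls the tails.* For $w_1=(1+\nu^2)^\sigma$, a direct computation gives

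$$\mathcal P_0[w_1]=2\sigma^2(\mu\nu^2-1)(1+\nu^2)^{-2-\mu}.$$

For $|\nu|\ge R:=2/\sqrt\mu$, this is positive and of order $(1+\nu^2)^{-1-\mu}$.

*The second component makes the integral positive.* For a nonzero real $w_2\in C_c^\infty(-R,R)$, integration by parts gives

$$\int\mathcal P_0[w_2]=\big(\sigma-\tfrac14\big)\int(w_2')^2>0.$$

This is the only place where $\mu<1/2$ is needed. Scale $w_2$ so that $g=\mathcal P_0[w_1]+\mathcal P_0[w_2]$ has positive integral over $[-R,R]$.

*The third component redistributes this integral.* Take a smooth compactly supported $\zeta_0$, with $0\le\zeta_0\le1$ and $\zeta_0=1$ on $[-R,R]$. Define

$$c_0=\frac{\int\zeta_0g}{\int\zeta_0}>0,\qquad\tilde g=(1-\zeta_0)g+c_0\zeta_0.$$

Then $\tilde g>0$ everywhere, and $\tilde g-g$ has compact support and integral zero. Hence $\tilde g-g=J'$ for a smooth compactly supported function $J$. Let $\zeta_1$ be a real smooth compactly supported function equal to one on the support of $J$, and put

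$$\psi(\nu)=\zeta_1(\nu)\Big(1-\mathrm i\int_0^\nu J\Big).$$

Then $\operatorname{Im}(\psi\overline{\psi'})=J$. With $w_3=\psi/\sqrt\Omega$, the three contributions add up to

$$g+\mathcal P_\Omega[w_3]=\tilde g+\Omega^{-1}\mathcal P_0[\psi].$$

For large $\Omega$, this is positive everywhere and equals $\mathcal P_0[w_1]$ outside a compact set. This proves the second bound in (13) for $H=\tau^\sigma(w_1,w_2,\tau^{\mathrm i\Omega}w_3)$.

The first bound is immediate for the coordinate $r^{1-\mu}$. For the other coordinates, it follows from scaling, since they are supported where $r$ is comparable to $\sqrt\tau$. ∎

**Theorem 2 (Overshoot at Stable Stepsizes).** *For every $\mu\in(0,1/2)$, there is $\theta_\mu\in(0,1/2)$ with the following property. Suppose that*

$$\omega\le1/2,\qquad d\ge6,\qquad(1-\theta_\mu)h^\star\le\gamma/2<h^\star.$$

*Then there are a deterministic admissible operator $Q$ and a constant $c>0$ such that, for every sufficiently large $n$, some nonzero input with $\bar x=0$ on the directed Ring satisfies*

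$$\max_j\|z_j(n^2)\|\ge c\,n^\mu\max_j\|x_j(0)\|.$$

*Nevertheless, all estimates converge to $\bar x$.*

*Proof.* Convergence follows from Proposition 1. It suffices to treat $d=6$. Let $h=\gamma/2$ and $T=n^2$.

*Step 1: trajectories from a potential.* Given any vectors $S_j(t)$, for $j\in\mathbb Z_n$ and $0\le t\le T$, set $\hat x_j(0)=0$ and

$$x_j(t)=S_{j+1}(t)-S_j(t),\qquad\hat x_j(t+1)=\frac{S_j(t+1)-S_j(t)}{h}.\tag{14}$$

The second line of (4) then holds identically, and $\bar x=0$. Write

$$v_j(t)=x_j(t)-\hat x_j(t),\qquad e_j(t)=x_j(t)-\hat x_j(t+1).$$

We will arrange that

$$\|e_j(t)\|<q\,\|v_j(t)\|\qquad\text{for all }j\text{ and }0\le t<T.\tag{15}$$

*Step 2: the potential.* Define

$$\lambda_-=\tfrac12(1-h/h^\star),\qquad\lambda_+=\tfrac12(1-hh^\star).$$

Our assumptions give $0<\lambda_-\le\theta_\mu/2$ and $1/4\le\lambda_+\le1/2$. For a map $F(p,s)$, let

$$\mathcal S(F)=\langle F_s-\lambda_-F_{pp},\ \lambda_+F_{pp}-F_s\rangle.$$

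This expression is additive over coordinates. Factoring a difference of squares gives

$$q^2\Big\|\tfrac{1+h}2F_{pp}-F_s\Big\|^2-\Big\|\tfrac{1-h}2F_{pp}-F_s\Big\|^2=\omega\,\mathcal S(F).\tag{16}$$

By Lemma 2, there is $L\ge1$, depending only on $\mu$, such that

$$\|H_\tau\|^2,\ \|H_{pp}\|^2\le Lr^{-2-2\mu},\qquad-\langle H_\tau,H_{pp}\rangle\ge L^{-1}r^{-2-2\mu}.$$

Set $\alpha=1/(8L^2)$ and $\theta_\mu=1/(32L^4)$. For $0\le s\le hT$, let

$$\tau(s)=\tau_0+\alpha(hT-s),$$

where $\tau_0\ge1$ is chosen below and $n^2\ge\tau_0$. The map $(p,s)\mapsto H(p,\tau(s))$ satisfies

$$\mathcal S\ge\Big(\frac{\alpha}{4L}-L\alpha^2-\frac{L\theta_\mu}4\Big)r^{-2-2\mu}=\frac{r^{-2-2\mu}}{128L^3}.\tag{17}$$

Take a smooth cutoff $\zeta$ that equals one on $[-1/8,1/8]$ and is supported in $[-1/4,1/4]$. Put $\bar\lambda=(\lambda_-+\lambda_+)/2$. For $|p|\le n/2$, define

$$F(p,s)=\Big(\zeta(p/n)\,H(p,\tau(s)),\ \ A_0\,n^{1-\mu}e^{2\pi\mathrm ip/n-4\pi^2\bar\lambda s/n^2}\Big)\in\mathbb R^4\times\mathbb C.$$

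Extend $F$ and $r$ periodically in $p$. Note that $r=O(n)$.

The complex coordinate solves $F_s=\bar\lambda F_{pp}$. It therefore contributes at least $c_1A_0^2n^{-2-2\mu}$ to $\mathcal S(F)$, with $c_1>0$ absolute. For $|p|\le n/8$, the first block obeys (17). For $n/8\le|p|\le n/2$, its contribution is $O(n^{-2-2\mu})$ by (13).

Fix $A_0$ large enough, depending only on $\mu$. Then, everywhere,

$$\mathcal S(F)\ge c_2\,r^{-2-2\mu},\qquad\|\partial_p^a\partial_s^bF\|=O(r^{1-\mu-a-2b})\quad(a+b\ge1).\tag{18}$$

The constants here do not depend on $n$ or $\tau_0$.

*Step 3: admissibility.* Set $S_j(t)=F(j+ht,ht)$. Expand (14) at the point $(j+ht,ht)$. By (18), Taylor's theorem gives

$$\begin{aligned}x_j(t)&=F_p+\tfrac12F_{pp}+O(r^{-2-\mu}),\\\hat x_j(t+1)&=F_p+F_s+\tfrac h2F_{pp}+O(r^{-2-\mu}),\\\hat x_j(t)&=F_p+F_s-\tfrac h2F_{pp}+O(r^{-2-\mu})\qquad(t\ge1).\end{aligned}$$

For $1\le t<T$, identity (16) now yields

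$$q^2\|v_j(t)\|^2-\|e_j(t)\|^2=\omega\,\mathcal S(F)+O(r^{-3-2\mu}).$$

Since $r\ge\sqrt{\tau_0}$, this is positive once $\tau_0$ is large enough in terms of $\mu$ and $\omega$. Fix such a $\tau_0$.

At $t=0$, we have $r^2\ge\alpha hn^2$. Hence $\|x_j(0)\|=O(n^{-\mu})$ and $\|e_j(0)\|=O(n^{-1-\mu})$, with constants that may now depend on $h$. The complex coordinate shows that $\|v_j(0)\|=\|x_j(0)\|\ge c_3n^{-\mu}$. So (15) also holds at $t=0$ when $n$ is large.

At $t=T$, choose $j$ so that $j+hT$ is congruent modulo $n$ to some $p\in[0,1)$. The first coordinate of $x_j(T)$ is

$$\big((p+1)^2+\tau_0\big)^{(1-\mu)/2}-\big(p^2+\tau_0\big)^{(1-\mu)/2}.$$

This is bounded below by a positive constant independent of $n$. The required ratio of order $n^\mu$ follows.

*Step 4: a single memoryless operator.* The vectors $v_j(t)$ are pairwise different linear functions of the finitely many variables $S_j(t)$. An arbitrarily small generic perturbation of $S$ therefore makes their values distinct. It preserves the strict inequalities (15) and the order of the ratio.

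By (15), none of these values is zero. We can thus rescale the trajectory for each $n$ so that different values of $n$ use disjoint ranges of norms. Define

$$Q(v_j(t))=v_j(t)-e_j(t)$$

on all these vectors, and $Q(v)=v$ elsewhere. This operator satisfies (3). By induction on $t$, running (4) with it reproduces the constructed trajectories. ∎

Theorem 2 uses the topology of the consensus experiment in [1], for which $\chi=1$. By Proposition 1, its exponent cannot be raised above $1/2$.

### B. Stability Threshold and Unbalanced Networks

Linear operators suffice for the remaining lower bounds.

**Proposition 2.** *The following statements hold already for $d=1$.*

*(a) If $h>h^\star$ and $n$ is even, some admissible operator makes (4) diverge on the Ring.*

*(b) For every $\gamma\le1/2$ and $\chi\ge1$, some two-agent network of skewness $\chi$ has $\Lambda\ge\chi/4$.*

*(c) There are networks with the out-degree weights of [1] on which $\Lambda$ is exponential in $n$, for every fixed $\gamma<1$. This remains true, for a suitable admissible operator, if the weight update is replaced by $y(t+1)=By(t)$.*

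*Proof.* Consider the admissible operator $Q(x)=(1+q)x$. On a mode where $\gamma(I-W)$ acts as a scalar $k>0$, the pair $(x(t),\,x(t)-\hat x(t+1))$ starts at a multiple of $(1,-q)$. It evolves under

$$M_k=\begin{pmatrix}1-k&k\\qk&-q(1+k)\end{pmatrix}.$$

This matrix has distinct real eigenvalues, and its eigenvectors have nonzero first entries. The vector $(1,-q)$ is not an eigenvector, so both eigenvalues appear in $x(t)$. Moreover,

$$\det(M_k+I)=2(1-q)-k(1+q),\qquad\det\big(M_k-(1-k)I\big)=-qk^2.\tag{19}$$

(a) The input $x_j(0)=(-1)^j$ has $k=2h$. The first determinant in (19) is then negative, so one eigenvalue is below $-1$.

(b) Take $W=\phi\mathbf 1^\top$ with $\phi=(\chi,1)/(1+\chi)$. Let $Q$ be the identity and $x(0)=\mathbf 1$. Then $x_2(1)\ge1-\gamma$ and $y_2(1)=2/(1+\chi)$, so $z_2(1)\ge\chi/4$.

(c) Use self-loops, the edges $j\to j+1$ for $j<n$, and an edge from every agent to agent 1. Each agent splits its mass equally among its out-neighbors. For $3\le j\le n-1$, we have $[Wx]_j=(x_j+x_{j-1})/3$. Hence

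$$[\pi(W)\mathbf 1]_{n-1}=\pi(2/3)$$

for every polynomial $\pi$ of degree at most $n-3$. Start from $x(0)=\mathbf 1$. With the identity operator,

$$z_{n-1}(n-3)=\big((3-\gamma)/2\big)^{n-3}.$$

With the modified weights, use $Q(x)=(1+q)x$. For $t\le n-3$, agent $n-1$ follows the scalar mode $k=\gamma/3$, and its weight is $(1-k)^t$. The second determinant in (19) shows that $M_k$ has an eigenvalue above $1-k$. Therefore the estimate is exponentially large in $n$ at one of the times $n-4$ and $n-3$. ∎

## V. Conclusions

We determined the worst-agent transient of the consensus method of [1] at both ends of its stable range. For small $h/\omega$, the prefactor in its error bound reduces to order $\chi$ per agent, and it cannot be reduced further. Near the stability threshold, the overshoot on the directed Ring can be almost of order $\sqrt n$, although the method still converges.

We did not optimize $\varepsilon_0$ or $\theta_\mu$, and we did not locate the stepsize at which the maximum principle first fails. The operator in Theorem 2 is adversarial. It limits what can be proved from (3), but implies no lower bound for top-$k$ or QSGD. Those operators, and agent-wise bounds for the stochastic optimization variant, are left for future work.

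## References

[1] M. T. Toghani and C. A. Uribe, "On arbitrary compression for decentralized consensus and stochastic optimization over directed networks," arXiv:2204.08160, 2022.

[2] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," FOCS, 2003.

[3] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," ICML, 2019.

[4] J. Zhang, K. You, and L. Xie, "Innovation compression for communication-efficient distributed optimization with linear convergence," arXiv:2105.06697, 2021.

[5] H. Taheri, A. Mokhtari, H. Hassani, and R. Pedarsani, "Quantized decentralized stochastic learning over directed graphs," ICML, 2020.

[6] Z. Song, L. Shi, S. Pu, and M. Yan, "Compressed gradient tracking for decentralized optimization over general directed networks," arXiv:2106.07243, 2021.

[7] Y. Rabani, A. Sinclair, and R. Wanka, "Local divergence of Markov chains and the analysis of iterative load-balancing schemes," FOCS, 1998.

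[8] L. Liang, X. Huang, R. Xin, and K. Yuan, "Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm," arXiv:2312.04928, 2023.

[9] G.-C. Rota, "An 'Alternierende Verfahren' for general positive operators," *Bull. Amer. Math. Soc.*, 1962.

[10] S. Campanato, "Equazioni paraboliche del secondo ordine e spazi $\mathcal L^{2,\theta}(\Omega,\delta)$," *Ann. Mat. Pura Appl.*, 1966.

[11] E. De Giorgi, "Un esempio di estremali discontinue per un problema variazionale di tipo ellittico," *Boll. Un. Mat. Ital.*, 1968.

[12] C. Mooney, "Singularities of complex-valued solutions to linear parabolic equations," *J. Differential Equations*, 2021.
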